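# Non-Positive Recursive Types and First-Order Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core language Tores of Jacob-Rao, Pientka and Thibodeau admits recursive types without a positivity condition. We determine what this freedom adds for natural number indices and *flat* types, in which the variable of a (co)recursive type never occurs inside another (co)recursive or stratified type. Flat programs define exactly the provably total functions of Kripke–Platek set theory with full first-order reflection. Each such function needs only one non-positive declaration, alongside positive ones. With positivity imposed, flat programs stay within the much weaker theory KPi. Stratified types add no functions to the flat fragment, but they take us beyond it once they may mention the variable of an enclosing recursive type. The key step is a definition of inflationary fixed points, with transfinite induction on their stages, from Mendler's rules and classical logic.

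## 1 Introduction

Proof assistants usually require a recursive type to occur only positively in its own definition. Mendler-style recursion makes this condition unnecessary for termination, and the language Tores [9] accordingly drops it. Yet a non-positive type appears to be of little use. There is no rule for unfolding it, and a recursive function sees its components only through an abstract type. Does admitting such types let us compute anything new?

We ask this question for types declared one after another, each referring to itself and to earlier types. We call such types *flat*. The restriction isolates the effect of non-positivity, since interleaved fixed points are very strong even when they are positive [7]. Throughout, the index language is that of the natural numbers.

Our contribution is an exact answer. Flat Tores defines precisely the provably total functions of $\mathsf{KP}\Pi_\omega$, Kripke–Platek set theory with reflection for all first-order formulas (Theorem 18). Flat positive programs are bounded by $\mathsf{KPi}$, the theory of a recursively inaccessible universe. A single non-positive declaration therefore carries a language with no polymorphism and no universes past the recursively Mahlo level and through every finite level of reflection.

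We also locate a point where the two features of Tores reinforce each other. Stratified types add no functions to the flat fragment. They do add functions when they may depend on the variable of a recursive type (Theorem 19).

The upper bound follows by interpreting recursive types through inflationary iteration. The main work is the lower bound. Theories of non-monotone induction take stages and their well-foundedness as primitive [5, 10]. Mendler's rules mention no stages, and they are satisfied by many predicates other than the inflationary fixed point. We design a recursive type whose rules nevertheless force it to tabulate the stages correctly.

## 2 The Flat Fragment of Tores

### 2.1 Types and Typing Rules

We recall what we need from [9]. Index terms $M,N$ are built from variables, $0$ and $\mathsf{suc}$. Omitting kind annotations, types are

$$
\begin{aligned}
T ::={}& 1 \mid T\times T \mid T+T \mid (\vec u);\,T\to T \mid \Sigma u.\,T \mid M=N \mid T\,M \mid \Lambda u.\,T \mid X\\
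\mid{}& \mu X.\,T \mid \nu X.\,T \mid \mathsf{Rec}\,(0\mapsto T_0 \mid \mathsf{suc}\,u,X\mapsto T_s).
\end{aligned}
$$

A stratified type $R=\mathsf{Rec}(\dots)$ has coercions in both directions between $R\,0$ and $T_0$, and between $R\,(\mathsf{suc}\,N)$ and $T_s[N/u;\,R\,N/X]$. The term `ind` provides induction on indices, and equalities are eliminated by unification.

For $P=\mu X.\Lambda\vec u.\,S$, the constructor $\mathtt{in}_\mu$ maps $S[P/X]$ to $P\,\vec u$. The only elimination is Mendler's rule, in which $X$ is fresh:

$$
\frac{\Gamma,\ f:(\vec u);\,X\vec u\to C\ \vdash\ t:(\vec u);\,S\to C}{\Gamma\ \vdash\ \mathtt{rec}\,f.\,t:(\vec u);\,P\,\vec u\to C}
$$

We call $C$ the *motive*. Dually, for $P=\nu X.\Lambda\vec u.\,S$, the observation $\mathtt{out}_\nu$ maps $P\,\vec u$ to $S[P/X]$, and the rule for `corec` reverses the three displayed arrows.

The judgment $t[\theta;\sigma]\Downarrow v$ evaluates a term in an index environment $\theta$ and a value environment $\sigma$. It is deterministic and recursively enumerable. As in the proofs of [9], we identify $(\Lambda u.T)\,M$ with $T[M/u]$ and evaluate $\mathtt{in}_\mu$ like the other injections. By the termination and subject reduction theorems of [9], every closed well-typed term evaluates to a value of its type.

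### 2.2 Flat Types

**Definition 1 (Declarations and flatness).** A *declaration* is a type expression headed by $\mu$, $\nu$ or $\mathsf{Rec}$. It is *closed* if it has no free type variables. It may have free index variables.

A type is *flat* if, for each subexpression $\mu X.S$ or $\nu X.S$, the variable $X$ is not free in any declaration occurring in $S$. In a flat type, a declaration $\mu X.S$ or $\nu X.S$ is *positive* if each occurrence of $X$ in $S$ lies to the left of an even number of arrows.

A program is flat if all types in its typing derivation are flat. It is *flat positive* if, in addition, all their $\mu$ and $\nu$ declarations are positive.

Flatness does not restrict variables bound by $\mathsf{Rec}$. Mutual recursion can be expressed flatly by using an index as a tag.

**Example 2.** The vectors and streams of [9] are flat and positive. So is the family of tree types $\mathsf{Rec}(0\mapsto 1\mid \mathsf{suc}\,u,Y\mapsto \mu X.\,1+(Y\to X))$. The type $\mu X.\,(X\to X)+X\times X$ of higher-order syntax is flat but not positive. The type $\nu X.\mu Y.\,(A\to Y)+B\times X$ of stream processors is not flat.

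**Definition 3 (Definable functions).** A closed program of type $(x);\,1\to\Sigma y.\,1$ *defines* $f:\mathbb N\to\mathbb N$ if its application to $n$ and $\langle\rangle$ evaluates to $\mathtt{pack}(f(n),\langle\rangle)$ for every $n$.

### 2.3 Set Theories

The theory $\mathsf{KP}$ has extensionality, pairing, union, infinity, $\Delta_0$-separation, $\Delta_0$-collection, and $\in$-induction for all formulas. It proves $\Sigma$-reflection, $\Sigma$-replacement and $\Sigma$-recursion [6]. Its transitive models are the *admissible* sets. The theory $\mathsf{KPi}$ adds that every set belongs to an admissible set. The theory $\mathsf{KP}\Pi_\omega$ adds to $\mathsf{KP}$, for every formula $\psi$ with free variables $\vec a$,

$$
\psi(\vec a)\to\exists z\,\bigl(z\text{ is transitive}\wedge \vec a\in z\wedge\psi^z(\vec a)\bigr),
$$

where $\psi^z$ restricts all quantifiers to $z$.

Let $\mathrm{Tot}(e)$ say that the Turing machine $e$ halts on every input. A function is *provably total* in a theory if it is computed by some $e$ for which the theory proves $\mathrm{Tot}(e)$. We write $\mathrm{Sound}(\mathsf T)$ for the arithmetical sentence "for all $e$, if $\mathsf T$ proves $\mathrm{Tot}(\bar e)$ then $\mathrm{Tot}(e)$".

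## 3 Termination Proof in Set Theory

The model of [9] interprets a recursive type by quantifying over all sets of values. To obtain a sharp bound we use inflationary iteration instead, following Abel [1].

### 3.1 Inflationary Iteration

For any operator $\mathcal F$ on sets, put $I_\alpha=\bigcup_{\beta<\alpha}\mathcal F(I_\beta)$. If $\mathcal F(I_\alpha)\subseteq I_\alpha$, then the sequence is constant from $\alpha$ on, and $I_\alpha$ is the *inflationary fixed point* of $\mathcal F$. The next lemma formalizes results of Richter and Aczel [13] and, in the positive case, Gandy (see [6]).

**Lemma 4 (Closure of iteration).** *Let $\mathcal F(Z)=\{n\in\omega\mid A(Z,Y,n)\}$ for an arithmetical formula $A$. Then $\mathsf{KP}\Pi_\omega$ proves that for every $Y\subseteq\omega$ there is an $\alpha$ with $\mathcal F(I_\alpha)\subseteq I_\alpha$. If $Z$ occurs only positively in $A$, then $\mathsf{KPi}$ proves this.*

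### 3.2 Interpretation of Types

Let $\Omega$ be the set of numerical codes of values. A type with $k$ index arguments denotes a subset of $\mathbb N^k\times\Omega$, which we view as a family of sets. For such families, let $\mathcal A\Rightarrow\mathcal B$ be the set of closures whose application to any $\vec N$ and any $v\in\mathcal A(\vec N)$ evaluates to a member of $\mathcal B(\vec N)$.

**Definition 5 (Interpretation).** Let $\eta$ assign families to type variables. We keep all clauses of [9] for $[\![T]\!](\theta;\eta)$ except those for $\mu$ and $\nu$. Thus unit, products, sums and existentials denote the corresponding sets of values, and function types are interpreted by $\Rightarrow$. An equation denotes $\{\mathtt{refl}\}$ if true and $\emptyset$ if false. A stratified type is interpreted by primitive recursion on its first index.

We interpret $\mu X.S$ by the inflationary fixed point of

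$$
\mathcal F(\mathcal X)(\vec N)=\{\mathtt{in}_\mu\,v\mid v\in[\![S]\!](\theta;\eta,\mathcal X/X)(\vec N)\}.
$$

We interpret $\nu X.S$ by the eventual value of $J_\alpha=\bigcap_{\beta<\alpha}\mathcal G(J_\beta)$, where $J_0=\mathbb N^k\times\Omega$ and

$$
\mathcal G(\mathcal X)(\vec N)=\{c\mid \text{observing }c\text{ by }\mathtt{out}_\nu\text{ yields some }v\in[\![S]\!](\theta;\eta,\mathcal X/X)(\vec N)\}.
$$

**Lemma 6 (Existence of the interpretation).** *For each flat type $T$, the map $(\theta,\eta)\mapsto[\![T]\!](\theta;\eta)$ is $\Sigma$-definable and provably total in $\mathsf{KP}\Pi_\omega$. It provably commutes with substitution of index terms and of flat types. If all the $\mu$ and $\nu$ declarations involved are positive, $\mathsf{KPi}$ suffices.*

With this interpretation, the termination argument for any fixed flat program can be carried out in set theory.

**Theorem 7 (Upper bound).** *Every function defined by a flat program is provably total in $\mathsf{KP}\Pi_\omega$. Every function defined by a flat positive program is provably total in $\mathsf{KPi}$.*

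Proofs omitted from the main text are in the appendix.

## 4 Encoding of Inflationary Fixed Points

### 4.1 Classical Reasoning

We read $\nu$-free types as formulas. We write $\wedge,\vee,\exists$ for $\times,+,\Sigma$, read $(\vec u);\,S\to T$ as $\forall\vec u\,(S\to T)$, and take $\bot$ to be $0=\mathsf{suc}\,0$. A *class* is a formula with distinguished index variables, and we use set notation for classes. In particular, equality of classes means pointwise equivalence.

Let $\mathsf L$ be intuitionistic first-order logic with equality over these formulas, together with:

- the successor axioms, and induction for all formulas;
- the two unfolding equivalences of each stratified type;
- for $P=\mu X.\Lambda\vec u.\,S(X)$, the *fold* axiom $S(P)\subseteq P$;
- Mendler's rule: from $\Gamma,\,X\subseteq C\vdash S(X)\subseteq C$, with $X$ fresh, infer $\Gamma\vdash P\subseteq C$.

Let $\mathsf L^c$ be $\mathsf L$ with double negation elimination.

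Each primitive recursive function $g$ has a graph formula $G_g$, built from equations using $\wedge,\vee,\exists$ and closed $\mu$ declarations. If $g$ is defined by recursion from $h$ and $k$, we take

$$
G_g=\mu X.\Lambda n\,\vec x\,y.\ \bigl(n=0\wedge G_h(\vec x,y)\bigr)\vee\exists m\,z\,\bigl(n=\mathsf{suc}\,m\wedge X\,m\,\vec x\,z\wedge G_k(m,z,\vec x,y)\bigr).
$$

Mendler's rule, with the unfolded body as motive, gives the converse of fold. Induction then shows that $G_g$ is total and functional. Hence $\mathsf L^c$ contains Peano arithmetic, and we use coding freely. We call these declarations *graph types*.

**Lemma 8 (Program extraction).** *If $\mathsf L^c$ proves $\mathrm{Tot}(e)$, then a Tores program defines the function computed by $e$. Its declarations are graph types and translations of the declarations in the proof. The translation preserves the free type variables of each declaration and the polarities of their occurrences.*

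### 4.2 Hierarchies

An *operator* is a formula $A(Z,n)$ whose only free variables are $Z$ and $n$, and whose $\mu$ declarations are closed. We write $A(D)$ for the class $\{n\mid A(D,n)\}$.

Any formula whose $\mu$ declarations are closed is provably extensional: substituting equal classes for its type variables gives equivalent formulas. This follows by induction on the formula, with an induction on the first index for a stratified type. We use it without further mention. Fix an operator $A$ for the rest of this section.

**Definition 9 (Hierarchy).** A *hierarchy* is a class $H$ with a definable family of classes $H_x$, its *rows*, subject to the following conditions. Writing $H_x^+=H_x\cup A(H_x)$, for all $x,y\in H$:

- (H1) $x\in H_x^+\setminus H_x$ and $H_x^+\subseteq H$;
- (H2) $H_x^+\subseteq H_y$, or $H_y^+\subseteq H_x$, or $H_x=H_y$.

It is *well-founded*, under given assumptions, if these assumptions yield

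$$
\forall x\in H\,(H_x\subseteq C\to x\in C)\ \to\ H\subseteq C
$$

for every class $C$, including classes that mention fresh type variables.

The row $H_x$ is the stage from which $x$ is generated. Since $y\in H_y^+\setminus H_y$ for every $y\in H$, condition (H2) gives two facts for $x\in H$:

- (F1) if $y\in H_x$, then $H_y^+\subseteq H_x$;
- (F2) if $y\in H_x^+\setminus H_x$, then $H_y=H_x$.

Our goal is a well-founded hierarchy that is closed under $A$.

### 4.3 Two Recursive Types

A natural attempt is a recursive type whose body adds the next stage when $X$ describes a hierarchy, and adds nothing otherwise. This fails. Any malformed part of the intended predicate satisfies the fold axiom vacuously. It also satisfies Mendler's rule, which only bounds the type from above.

We make two changes. The body extracts a usable part of $X$, however incomplete $X$ is. Also, $X$ records both positive and negative answers, so that an upper bound on $X$ determines each complete row exactly.

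We think of a ternary predicate $X$ as a table. An entry $X(x,y,b)$ asserts that $y$ precedes $x$ if $b=1$, and that it does not if $b\ne1$.

**Definition 10 (Table type).** Put

$$
\begin{aligned}
X_x&=\{y\mid X(x,y,1)\}, & \mathrm{Dec}(X)&=\{x\mid\forall y\,\exists b\,X(x,y,b)\},\\
X_x^+&=X_x\cup A(X_x), & D(X)&=\{x\in\mathrm{Dec}(X)\mid X_x^+\subseteq\mathrm{Dec}(X)\}.
\end{aligned}
$$

The *table type* is

$$
Q=\mu X.\Lambda x\,y\,b.\ \ x\in A(D(X))\setminus D(X)\ \wedge\ \bigl(b=1\leftrightarrow y\in D(X)\bigr).
$$

For a hierarchy $H$, the class of entries that *agree with* $H$ is

$$
C_H(x,y,b)\ :=\ \bigl(x\in H\to(b=1\leftrightarrow y\in H_x)\bigr)\wedge\bigl(x\notin H\wedge y\in H\to b=1\bigr).
$$

The second conjunct places everything outside $H$ after all of $H$. It allows $C_H$ to serve as a motive even when $H$ covers only an initial part of the iteration. The next two lemmas are derivation schemes in $\mathsf L^c$.

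**Lemma 11 (Agreeing tables).** *Let $H$ be a well-founded hierarchy and let $X\subseteq C_H$.*

1. *If $x\in\mathrm{Dec}(X)$, then $X_x=H_x$ when $x\in H$, and $H\subseteq X_x$ when $x\notin H$.*
2. *Either $H\subseteq D(X)$, or $D(X)=H_z$ for some $z\in H$.*

**Lemma 12 (Soundness of the table).** *If $H$ is a well-founded hierarchy, then $Q\subseteq C_H$.*

*Proof.* Apply Mendler's rule with motive $C_H$. Assume $X\subseteq C_H$, and let $(x,y,b)$ satisfy the body of $Q$. By Lemma 11 there are two cases.

If $H\subseteq D(X)$, then $x\notin H$, and $y\in H$ implies $b=1$. If $D(X)=H_z$, then $x\in H_z^+\setminus H_z$, so $x\in H$ and $H_x=D(X)$ by (F2). In both cases $C_H(x,y,b)$ holds. ∎

We do not yet know that $Q$ is well-founded. A second, positive declaration selects its well-founded part.

**Definition 13 (Well-founded part).** Call $x$ *good* if $x\in Q_x^+\subseteq\mathrm{Dec}(Q)$ and the class $Q_x^+$, with rows $Q_y$, is a hierarchy. This is a first-order condition on $Q$. Put

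$$
W=\mu Z.\Lambda x.\ \ x\text{ is good}\ \wedge\ Q_x\subseteq Z,\qquad W_x=Q_x .
$$

If $W$ were not closed under $A$, we could extend it by one stage and apply Lemma 12 to the extension. The fold axiom would then force that stage into the table, and hence into $W$.

**Theorem 14 (Inflationary fixed points).** *For every operator $A$, the logic $\mathsf L^c$ proves that $W$ is a well-founded hierarchy and that $A(W)\subseteq W$. The only $\mu$ declarations used are $Q$, $W$ and those of $A$.*

## 5 Definable Functions

### 5.1 Interpretation of Set Theory

We now choose an operator that builds a universe of sets, one set at a time. The underlying idea, that closure of a non-monotone induction expresses reflection, is due to Richter and Aczel [13].

A class $Z$ codes a structure with domain $|Z|=\{a\mid\langle0,a\rangle\in Z\}$, in which $b\in_Z a$ means $\langle1,b,a\rangle\in Z$. Equality is equality of numbers. The *extension* of $a\in|Z|$ is $\{b\in|Z|\mid b\in_Z a\}$.

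**Definition 15 (Requests).** Fix a finite list of set-theoretic formulas that includes $\forall v\,(v=v)$. A *request* is a number coding one of the following, with formulas taken from the list.

- A reflection request $(\psi,\vec a)$. It is *enabled* in $Z$ if $\vec a\in|Z|$ and $Z\models\psi(\vec a)$. Its *value* in $Z$ is $|Z|$.
- A separation request $(\varphi,c,\vec a)$, where $\varphi$ is $\Delta_0$. It is enabled if $c,\vec a\in|Z|$. Its value is $\{b\in|Z|\mid Z\models b\in c\wedge\varphi(b,\vec a)\}$.

A request $r$ is *open* in $Z$ if it is enabled, $r\notin|Z|$, and its value is not the extension of any element of $|Z|$. If $r$ is the least open request, let

$$
A(Z)=\{\langle0,r\rangle\}\cup\{\langle1,b,r\rangle\mid b\text{ belongs to the value of }r\text{ in }Z\}.
$$

If no request is open, let $A(Z)=\emptyset$.

Since the list is finite, satisfaction is expressed by relativizing quantifiers. Thus $A$ contains no declarations except graph types.

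**Lemma 16 (Model of reflection).** *For any finitely many axioms of $\mathsf{KP}\Pi_\omega$, the list can be chosen so that $\mathsf L^c$ proves that $W$ satisfies these axioms and that its natural numbers are isomorphic to the indices.*

A stratified type with parameter $Z$ can define satisfaction for all formulas at once, which removes the need for a finite list.

**Lemma 17 (Uniform model).** *The logic $\mathsf L^c$ proves $\mathrm{Sound}(\mathsf{KP}\Pi_\omega)$. All $\mu$ declarations in the proof are closed, and flatness fails only because the variable of $Q$ occurs in stratified types.*

### 5.2 Main Theorems

**Theorem 18 (Strength of flat Tores).** *With natural number indices, the following are equivalent for $f:\mathbb N\to\mathbb N$.*

1. *A flat program defines $f$.*
2. *Some program defines $f$ using no $\nu$ or $\mathsf{Rec}$, and only closed $\mu$ declarations, at most one of which is non-positive.*
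3. *The function $f$ is provably total in $\mathsf{KP}\Pi_\omega$.*

*Proof.* A program as in (2) is flat, and (1) implies (3) by Theorem 7.

Assume (3). A proof of $\mathrm{Tot}(e)$ uses finitely many axioms, so by Lemma 16 the logic $\mathsf L^c$ proves $\mathrm{Tot}(e)$. The declarations in this proof are graph types, $Q$ and $W$. All are closed, and all except $Q$ are positive. Lemma 8 gives (2). ∎

**Theorem 19 (Separations).** *With natural number indices:*

1. *Some flat program with one non-positive declaration defines a function that eventually dominates every function defined by a flat positive program.*
2. *Some program with stratified types, with no $\nu$, and with only closed $\mu$ declarations defines a function that eventually dominates every function defined by a flat program.*

*Proof.* For a sound theory $\mathsf T$, let $h_{\mathsf T}(n)$ be one more than the sum of the outputs on $n$ of all machines $e$ such that $\mathrm{Tot}(e)$ has a $\mathsf T$-proof with code at most $n$. This function eventually dominates every provably total function of $\mathsf T$. Its totality follows in arithmetic from $\mathrm{Sound}(\mathsf T)$.

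For (1), recall that a $\Delta_0$ truth definition gives a single theorem $\mathrm{ad}$ of $\mathsf{KP}$ whose transitive models are, provably, the admissible sets. Reflecting $\mathrm{ad}$ with a parameter shows in $\mathsf{KP}\Pi_\omega$ that every set belongs to an admissible set. Reflecting this statement together with $\mathrm{ad}$ gives a transitive set model of $\mathsf{KPi}$. Arithmetic is absolute for this model, so $\mathsf{KP}\Pi_\omega$ proves $\mathrm{Sound}(\mathsf{KPi})$. By Theorems 7 and 18, the function $h_{\mathsf{KPi}}$ is as required.

For (2), take $h_{\mathsf{KP}\Pi_\omega}$ and apply Lemmas 17 and 8 and Theorem 7. ∎

## 6 Related Work

On the type-theoretic side, Jacob-Rao, Pientka and Thibodeau [9] prove that Tores terminates, but do not study which functions it defines. The closest characterization is that of Curzi and Das [7]. They show that simple types with positive, arbitrarily interleaved fixed points represent the provably recursive functions of $\Pi^1_2\text{-}\mathsf{CA}_0$. That class is larger than ours, and their result does not determine the effect of non-positivity without interleaving. Aehlig [3] relates parameter-free polymorphism to finitely iterated positive inductive definitions, which lie below $\mathsf{KPi}$. Setzer's Mahlo universe [14] also draws strength from a non-positive constructor, and reaches slightly beyond recursively Mahlo set theory.

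Uustalu and Vene [16] and Abel and Matthes [2] reduce Mendler-style types without positivity to positive ones. These reductions use quantification over types, which Tores lacks. Ahn and Sheard [4] develop recursion combinators for negative datatypes. Abel [1] advocates the inflationary semantics of Section 3, and remarks that he had found no useful programming application of negative inflationary fixed points. Theorem 19 shows that, among flat programs, negative types at least define new functions.

On the side of definability and proof theory, Richter and Aczel [13] identify the closure ordinals of arithmetical operators with reflecting ordinals. Jäger [10] and Arai [5] study the corresponding formal theories. In particular, Arai uses $\Pi^0_{N-1}$ inductive definitions to give well-ordering proofs for the ordinal notations of $\Pi_N$-reflection. Lemmas 4 and 16 are direct versions of this known connection. Those theories postulate a well-ordered sort of ordinals and a stage predicate. The new step here is Theorem 14, which recovers that structure from Mendler's rules.

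Recording the order of stages goes back to the stage comparison method of Moschovakis [12]. Kreutzer [11] uses it to express inflationary fixed points by nested positive ones, whereas our construction has no interleaving. Lemma 8 adapts the negative translation and Friedman's trick [8], which were applied to positive fixed points in [15, 7].

## 7 Conclusion and Future Work

For flat types over natural number indices, dropping positivity raises the strength of Tores from at most $\mathsf{KPi}$ to exactly first-order reflection. Allowing a stratified type to depend on the variable of a recursive type raises it further.

We have not determined the exact strength of this last extension. Nor do we know whether the auxiliary positive type $W$ can be eliminated, leaving one recursive type over arithmetic. It would also be useful to extend the upper bound to Contextual LF, the index language of Beluga.

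## A Appendix

### A.1 Proofs for Section 3

**Proof of Lemma 4.** Take $Y$, $\omega$ and the graphs of addition and multiplication as parameters. There is a $\Delta_0$ formula $\delta(h,\alpha)$ saying that $\alpha$ is an ordinal and $h$ is a function on $\alpha+1$ satisfying the recursion for the stages. Let $I$ be the $\Sigma$ class

$$
\{n\mid\exists\alpha\,\exists h\,(\delta(h,\alpha)\wedge n\in h(\alpha))\}.
$$

Let $\tau$ say that every ordinal $\alpha$ has a successor and an $h$ with $\delta(h,\alpha)$. By $\Sigma$-recursion, $\mathsf{KP}$ proves $\tau$. Suppose that $z$ is transitive, contains the parameters and satisfies $\tau$. Then the ordinals in $z$ form a limit ordinal $o(z)$, and $I^z=I_{o(z)}$.

If $A(I,Y,n)$ holds, reflect it together with $\tau$. This gives $A(I_{o(z)},Y,n)$ for some $z$, so $n\in I_{o(z)+1}\subseteq I$. We have proved

$$
\forall n\in\omega\,\bigl(A(I,Y,n)\to n\in I\bigr).
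$$

Reflecting this statement together with $\tau$ gives a $z$ with $\mathcal F(I_{o(z)})\subseteq I_{o(z)}$.

In the positive case, let $z$ be an admissible set containing the parameters. Now $A(I,Y,n)$ is a $\Sigma$ formula. If it holds in $z$, then by $\Sigma$-reflection in $z$ its witnesses are bounded by a member of $z$. Monotonicity gives $A(I_\alpha,Y,n)$ for some $\alpha<o(z)$, so $n\in I_{o(z)}$. ∎

**Proof of Lemma 6.** We use induction on $T$, outside the theory. For an index binder, $\Sigma$-replacement collects the interpretations of the body into a family. The clauses for type formers other than declarations are then arithmetical operations, since evaluation is recursively enumerable. For a stratified type we use $\Sigma$-recursion on $\omega$.

Consider $\mu X.S$. By flatness, $X$ is not free in any of the maximal declarations occurring in $S$. Form a set $Y\subseteq\omega$ that codes $\theta$, $\eta$, and the interpretations of these declarations at all values of their free index variables. It exists by the induction hypothesis and $\Sigma$-replacement, and it does not depend on the interpretation of $X$.

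Expanding the remaining clauses expresses membership in $\mathcal F(\mathcal X)$ by a fixed arithmetical formula in $\mathcal X$ and $Y$. This formula is positive in $\mathcal X$ if the declaration is positive. By Lemma 4 the inflationary fixed point exists. It is the unique $\mathcal X$ satisfying the $\Sigma$ condition $\exists\alpha\,(\mathcal X=I_\alpha\wedge\mathcal F(\mathcal X)\subseteq\mathcal X)$.

For $\nu X.S$, apply the same argument to $\mathcal X\mapsto\mathcal G(\mathcal X^c)^c$, with complements taken in $\mathbb N^k\times\Omega$. Its stages are the complements of the $J_\alpha$, and it is positive if $\mathcal G$ is. The eventual value $J$ therefore exists and satisfies $J\subseteq\mathcal G(J)$.

The substitution equations

$$
[\![T[\Theta]]\!](\theta;\eta)=[\![T]\!](\Theta[\theta];\eta),\qquad
[\![T[S/X]]\!](\theta;\eta)=[\![T]\!](\theta;\eta,[\![S]\!](\theta;\eta)/X)
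$$

also follow by induction on $T$. Capture-avoiding substitution preserves flatness and the positivity of declarations, so both sides are defined. In the fixed point cases the two operators agree on all arguments, and so have the same stages. ∎

**Proof of Theorem 7.** For each flat derivation of $t:T$ in a context $\Gamma$, we show that the relevant theory proves the following: for all $\theta$, $\eta$ and $\sigma\in[\![\Gamma]\!](\theta;\eta)$, there is $v\in[\![T]\!](\theta;\eta)$ with $t[\theta;\sigma]\Downarrow v$. We use induction on the derivation, outside the theory.

Except for the four fixed point rules, the cases are those of the termination theorem in [9]. They use only the unchanged clauses of the interpretation, the substitution equations, elementary facts about matching, and induction on natural numbers. All of these are available by Lemma 6.

*Cases $\mathtt{in}_\mu$ and $\mathtt{out}_\nu$.* The interpretations $I$ and $J$ satisfy $\mathcal F(I)\subseteq I$ and $J\subseteq\mathcal G(J)$. Apply the substitution equations.

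*Case `rec`.* Let $c=(\mathtt{rec}\,f.\,t)[\theta;\sigma]$, let $\mathcal B$ interpret the motive, and let $\mathcal S(\mathcal X)$ interpret the body of the recursive type. We prove $c\in(I_\alpha\Rightarrow\mathcal B)$ by induction on $\alpha$.

A member of $I_\alpha(\vec N)$ has the form $\mathtt{in}_\mu\,v$ with $v\in\mathcal S(I_\beta)(\vec N)$ for some $\beta<\alpha$. Since $c\in(I_\beta\Rightarrow\mathcal B)$, the statement for the premise applies with $I_\beta/X$ and $c/f$. It gives

$$
t[\theta;\sigma,c/f]\Downarrow c'\in(\mathcal S(I_\beta)\Rightarrow\mathcal B).
$$

By the evaluation rule for `rec`, applying $c$ to $\vec N$ and $\mathtt{in}_\mu\,v$ returns the result of applying $c'$ to $\vec N$ and $v$. This lies in $\mathcal B(\vec N)$.

*Case `corec`.* Let $c=(\mathtt{corec}\,f.\,t)[\theta;\sigma]$, and let $\mathcal B$ interpret the domain. We prove $c\in(\mathcal B\Rightarrow J_\alpha)$ by induction on $\alpha$.

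Applied to $\vec N$ and $v\in\mathcal B(\vec N)$, the closure $c$ returns the suspended value $d=c\cdot\vec N\,v$. Let $\beta<\alpha$. The statement for the premise, with $J_\beta/X$ and $c/f$, gives

$$
t[\theta;\sigma,c/f]\Downarrow c'\in(\mathcal B\Rightarrow\mathcal S(J_\beta)).
$$

Observing $d$ applies $c'$ to $\vec N$ and $v$, so $d\in\mathcal G(J_\beta)(\vec N)$. Since $\beta$ was arbitrary, $d\in J_\alpha(\vec N)$.

For a program defining $f$, the theory therefore proves that the search for an evaluation derivation succeeds on every input. This search computes $f$. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 8.** Every rule of $\mathsf L$ is derivable in Tores. The logical rules are its rules for functions, products, sums and existentials, with annotations inserted where a type must be synthesized. Equality elimination on fresh variables proves Leibniz's law and injectivity of successor. The term `eq_abort` proves $\bot\to T$ and $0=\mathsf{suc}\,u\to\bot$. The remaining rules correspond to `ind`, the coercions of stratified types, $\mathtt{in}_\mu$ and `rec`.

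Let $B(x,y,w)$ express, by means of a graph formula, that $w$ codes a computation of $e$ with input $x$ and output $y$. By assumption, $\mathsf L^c$ proves $\forall x\,\exists y\,\exists w\,B$. Choose $x$ fresh for this proof, and put $R=\exists y\,\exists w\,B(x,y,w)$ and ${\sim}T=(T\to R)$. Define

$$
\begin{aligned}
1^\circ&=1, & (S\wedge T)^\circ&=S^\circ\wedge T^\circ,\\
((\vec u);S\to T)^\circ&=(\vec u);S^\circ\to T^\circ, & (S\vee T)^\circ&={\sim\sim}(S^\circ\vee T^\circ),\\
(\exists u\,T)^\circ&={\sim\sim}\exists u\,T^\circ, & (M=N)^\circ&={\sim\sim}(M=N),\\
(P\,\vec M)^\circ&={\sim\sim}(P^\bullet\vec M).
\end{aligned}
$$

Here $P$ is a type variable or a declaration. We set $X^\bullet=X$, and for a declaration we translate its bodies underneath their $\Lambda$s. Since $R$ has no free type variables, the translation has the stated preservation properties. It commutes with the substitutions in the axioms. By induction on $T$, every $T^\circ$ is *stable*: $\mathsf L$ proves ${\sim\sim}T^\circ\to T^\circ$.

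We claim that a derivation in $\mathsf L^c$ translates to one in $\mathsf L$. The rules of classical logic with equality and the successor axioms are handled as in the usual negative translation, using stability and the equivalence of $\bot^\circ$ with $R$. Instances of induction translate to instances of induction. The fold axioms and stratified equivalences for $P$ follow from those for $P^\bullet$ and stability.

For Mendler's rule, the translated premise is

$$
\Gamma^\circ,\ \forall\vec u\,({\sim\sim}X\vec u\to C^\circ)\ \vdash\ \forall\vec u\,(S^\circ\to C^\circ).
$$

By stability, its last assumption follows from $X\subseteq C^\circ$. Mendler's rule gives $P^\bullet\subseteq C^\circ$, and stability gives the translated conclusion. This proves the claim. Instantiating the translated theorem at $x$, we obtain $\mathsf L\vdash R^\circ$.

Next, $\mathsf L$ proves $E^\circ\to{\sim\sim}E$ whenever $E$ is built from equations and graph types by $\wedge,\vee,\exists$. We use induction on $E$. The only nontrivial case is a graph type $G=\mu X.\Lambda\vec u.\,S$. Apply Mendler's rule to $G^\bullet$ with motive ${\sim\sim}G\,\vec u$. Under its hypothesis, induction on $S$ gives $S^\circ\to{\sim\sim}S[G/X]$, and fold completes the step.

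Taking $E=R$, we obtain ${\sim\sim}R$ and hence $R$. So Tores has a closed program of type $(x);\,1\to R$. By termination and subject reduction, on input $n$ it returns $\mathtt{pack}(m,\mathtt{pack}(k,v))$ with $v:B(n,m,k)$. A value of this type contains no closures, and induction on the value shows that $B(n,m,k)$ is true. Discarding $k$ and $v$ gives the required program. ∎

**Proof of Lemma 11.** (1) Let $x\in\mathrm{Dec}(X)$. For each $y$ there is some entry $X(x,y,b)$, and every such entry satisfies $C_H$. If $x\in H$, these entries have $b=1$ exactly when $y\in H_x$. If $x\notin H$, they have $b=1$ whenever $y\in H$.

(2) By (1) and (H1), for $x\in H$ we have

$$
x\in D(X)\iff H_x^+\subseteq\mathrm{Dec}(X).\tag{$*$}
$$

Suppose that $D(X)$ contains some $x\notin H$. Then $H\subseteq X_x\subseteq\mathrm{Dec}(X)$ by (1), so $H\subseteq D(X)$ by $(*)$ and (H1).

Otherwise $D(X)\subseteq H$. If the inclusion is proper, well-foundedness gives $z\in H\setminus D(X)$ with $H_z\subseteq D(X)$. Suppose that $x\in D(X)\setminus H_z$. By (H2), either $H_z^+\subseteq H_x$ or $H_z=H_x$. In both cases $H_z^+\subseteq H_x^+\subseteq\mathrm{Dec}(X)$. Then $z\in D(X)$ by $(*)$, a contradiction. Hence $D(X)=H_z$. ∎

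**Proof of Theorem 14.** *Unfolding and induction.* The class $\{x\mid x\text{ is good}\wedge Q_x\subseteq W\}$ is contained in $W$ by fold. Using it as a motive gives the reverse inclusion. Thus

$$
x\in W\iff x\text{ is good and }Q_x\subseteq W.
$$

Now suppose $\forall x\in W\,(Q_x\subseteq C\to x\in C)$, and use the motive $W\cap C$. If $Z\subseteq W\cap C$, $x$ is good and $Q_x\subseteq Z$, then $x\in W$ by fold, and so $x\in C$. Hence $W\subseteq C$. This is the required induction scheme, for arbitrary $C$.

*Condition (H1).* Let $x\in W$. Since $x$ belongs to the hierarchy $Q_x^+$, we have $x\in Q_x^+\setminus Q_x$. Unfolding gives $Q_x\subseteq W$. If $y\in Q_x^+\setminus Q_x$, then (F2) in that hierarchy gives $Q_y=Q_x$. So $y$ is good and $Q_y\subseteq W$, whence $y\in W$. Therefore $Q_x^+\subseteq W$.

*Condition (H2).* Let $x,y\in W$ and put $K=Q_x^+$. This hierarchy is contained in $W$ and contains the rows of its members. It is well-founded, by induction on $W$ for the class $\{v\mid v\in K\to v\in C\}$.

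If $y\in K$, then (H2) for $x$ and $y$ holds because $K$ is a hierarchy. Suppose $y\notin K$. We have $Q\subseteq C_K$ by Lemma 12, and $y\in\mathrm{Dec}(Q)$ because $y$ is good. Lemma 11(1) gives $Q_x^+=K\subseteq Q_y$.

*Closure.* Suppose $n\in A(W)\setminus W$. Put $H=W\cup A(W)$, with rows $H_x=Q_x$ for $x\in W$ and $H_x=W$ for $x\in H\setminus W$. For the new elements, $H_x^+=H$, which gives (H1). Condition (H2) follows from $Q_x^+\subseteq W$ for $x\in W$. Induction on $W$, followed by one further step, shows that $H$ is well-founded. By Lemma 12, $Q\subseteq C_H$.

We claim that $H\subseteq\mathrm{Dec}(Q)$. This is immediate if $H\subseteq D(Q)$. Otherwise Lemma 11(2) gives $D(Q)=H_z$ for some $z\in H$. Good elements belong to $D(Q)$, so $W\subseteq H_z$. Since $z\notin H_z$, it follows that $z\notin W$, and hence $D(Q)=W$.

Now let $x\in A(W)\setminus W$ and let $y$ be arbitrary. Take $b=1$ if $y\in W$ and $b=0$ otherwise. Then $(x,y,b)$ satisfies the body of $Q$ at $X=Q$, so $Q(x,y,b)$ holds by fold. This proves the claim.

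By Lemma 11(1), $Q_x=H_x$ for all $x\in H$. In particular, $Q_n=W$ and $Q_n^+=H$. So $n$ is good and $Q_n\subseteq W$. Fold gives $n\in W$, a contradiction. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 16.** Extensionality, $\in$-induction, $\Delta_0$-separation and reflection imply the other axioms of $\mathsf{KP}\Pi_\omega$. For pairing and union, reflect a trivial formula with the given parameters and apply separation. For collection, reflect its premise. For infinity, reflect the statement that an empty set exists and every set has a successor. It therefore suffices to verify finitely many instances of these four principles. Put the formulas of the separation and reflection instances in the list, and reason in $\mathsf L^c$ using Theorem 14.

*The stages.* For $a\in|W|$, put $Z_a=W_{\langle0,a\rangle}$. By (H1), $\langle0,a\rangle\in A(Z_a)$, so $a$ is the least request open in $Z_a$. Let $V_a\subseteq|Z_a|$ be its value there. We claim that

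$$
b\in_W a\iff b\in V_a\iff\langle1,b,a\rangle\in Z_a^+ .
$$

If $b\in V_a$, then $\langle1,b,a\rangle\in A(Z_a)\subseteq Z_a^+\subseteq W$. Conversely, let $x=\langle1,b,a\rangle\in W$. Then $x\in A(W_x)$, so $a$ is the least request open in $W_x$ and $b$ belongs to its value. Moreover $\langle0,a\rangle\in W_x^+\setminus W_x$. By (F2), $Z_a=W_x$, and so $b\in V_a$.

If $c\in|Z_a|$, then $Z_c^+\subseteq Z_a$ by (F1). By the claim, every $b\in_W c$ then lies in $|Z_a|$ and satisfies $b\in_{Z_a}c$. Thus each $Z_a$ is a transitive substructure of $W$.

Finally, no request is open in $W$. If $r$ were the least one, then $\langle0,r\rangle\in A(W)\setminus W$.

*Induction.* If $a\in|W|$ and $b\in_W a$, then $\langle0,b\rangle\in W_{\langle0,a\rangle}$. Well-foundedness of $W$ gives $\in_W$-induction for every formula of $\mathsf L^c$. In particular, $\in_W$ is irreflexive.

*Extensionality.* Let $a\ne c$ belong to $|W|$. We have $Z_a\ne Z_c$, since a class has at most one least open request. By (H2) and symmetry, we may assume $c\in|Z_a|$. The extension of $c$ in $Z_a$ is $V_c$. Since $a$ is open there, $V_a\ne V_c$.

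*Separation.* Let $r=(\varphi,c,\vec a)$ with $c,\vec a\in|W|$. If $r\notin|W|$, then, since $r$ is enabled but not open, its value in $W$ is already an extension. If $r\in|W|$, its extension is its value in $Z_r$. This equals its value in $W$, because $Z_r$ is transitive and contains the parameters, and $\varphi$ is $\Delta_0$.

*Reflection.* Suppose that $\vec a\in|W|$ and $W\models\psi(\vec a)$, and let $r=(\psi,\vec a)$. By irreflexivity, $|W|$ is not the extension of one of its elements. Since $r$ is enabled but not open, $r\in|W|$. Its extension is $|Z_r|$, which is transitive and contains $\vec a$. Since $Z_r\models\psi(\vec a)$, we have $W\models\psi^r(\vec a)$. Taking $\psi$ to be $\forall v\,(v=v)$ also shows that $|W|$ is nonempty.

*Natural numbers.* Include among the given axioms those needed for the basic properties of $\omega$ and its arithmetic. Using coded finite sequences, define $n^*$ to be the $n$th successor of the empty set in $W$. Induction on indices shows that $n\mapsto n^*$ is a total injection into $\omega^W$ that preserves zero, successor, addition and multiplication. Every member of $\omega^W$ is empty or the successor of one of its members. Hence $\in_W$-induction, applied to the formula $a\in_W\omega^W\to\exists n\,(a=n^*)$, shows that the map is onto. ∎

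**Proof of Lemma 17.** Let $p$ range over codes of set-theoretic formulas and $s$ over finite assignments. Define

$$
\mathrm{Sat}_Z=\mathsf{Rec}\bigl(0\mapsto\Lambda p\,s.\,\bot\ \big|\ \mathsf{suc}\,k,Y\mapsto\Lambda p\,s.\,E(Z,Y,p,s)\bigr),
$$

where the arithmetical formula $E$ says that one of the following holds:

- $p$ is atomic and true in $Z$ under $s$;
- $p$ is $\neg q$, and $Y\,q\,s$ fails;
- $p$ is $q\wedge q'$, and both $Y\,q\,s$ and $Y\,q'\,s$ hold;
- $p$ is $\forall v\,q$, and $Y\,q\,(s[a/v])$ holds for all $a\in|Z|$.

Induction on the height of $p$ shows that $\mathrm{Sat}_Z\,k\,p\,s$ is independent of $k$ once $k$ exceeds that height. Write $Z\models p[s]$ for this common value. It provably satisfies Tarski's clauses.

Use this relation in Definition 15, allowing requests for all formula codes. The result is again an operator, since its only $\mu$ declarations are graph types. So Theorem 14 applies. The declarations $Q$ and $W$ are closed, and the only failure of flatness is the occurrence of $\mathrm{Sat}_{D(X)}$ in the body of $Q$.

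The proof of Lemma 16 now applies with formulas quantified inside $\mathsf L^c$. The scheme of $\in$-induction follows from one instance of well-foundedness, with $p$ and $s$ as parameters. The proof uses two further facts about formulas: $\Delta_0$ formulas are absolute between $Z_r$ and $W$, and, for a reflection request $r\in|W|$, truth of $\psi$ in $Z_r$ is equivalent to truth of $\psi^r$ in $W$. Both follow by induction on formula codes.

Thus $W$ satisfies every axiom of $\mathsf{KP}\Pi_\omega$ and, by induction on derivations, every theorem. Suppose that $\mathrm{Tot}(\bar e)$ is a theorem. By induction on $e$, the numeral $\bar e$ denotes $e^*$ in $W$, so $W\models\mathrm{Tot}(e^*)$. Tarski's clauses for the fixed formula $\mathrm{Tot}$, together with the isomorphism $n\mapsto n^*$, give $\mathrm{Tot}(e)$. ∎
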